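\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\eps}{\varepsilon}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Rating Inflation from Opponent Selection:\\ Tight Bounds Beyond the Sonas Window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bodwin and Zhang showed that in the Sonas rating system, a player's expected gain from one game is the same against all correctly rated opponents who are close enough in skill. They also showed that no system with an infinite skill chain can extend this guarantee to all opponents. We ask how much a player can profit \emph{in the long run} once distant opponents are allowed.

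We study memoryless systems whose win probabilities and stakes depend only on the rating difference. We assume that a lead of $1$ wins with probability $3/4$, that the skill curve is $1$-Lipschitz, and that games at a difference of at most $1$ have stakes between $k$ and $2k$. A player repeatedly picks a correctly rated opponent within distance $W$ of their own current rating. The \emph{inflation} is the most by which they can hold their long-run average rating above their true rating. For fixed $\eps>0$ and small $k$, we prove:
\begin{itemize}
\item If $W\le 2-\eps$, a Sonas-like system has inflation at most $e^{-\Omega(1/k)}$.
\item If $W\ge 2+\eps$, every system in this class has inflation $\Omega(\min\{kW^2,\sqrt{k\ln W},1\})$, whatever its skill curve and its stakes for lopsided games.
\item For suitably designed skill curves and stakes, this lower bound is attained up to a constant factor for every such $W$. Up to about $W=k^{-1/4}$, our construction raises the stakes of lopsided games. Past that point, it lowers them.
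\end{itemize}
\end{abstract}

\section{Introduction}

A rating system estimates a player's skill by adding points after wins and subtracting points after losses. When players have a say in whom they face, they may try to collect extra points by choosing well. Bodwin and Zhang \cite{BZ23} call this an \emph{opponent selection attack}, and they proposed \emph{opponent indifference} as a defense: the expected gain from a game should be the same against every correctly rated opponent. They proved that this property is incompatible with \emph{full scale}, the existence of an infinite chain of ratings in which each beats the one before with probability bounded away from $1/2$. They also proved that it can be achieved among evenly matched players, and that a strong form of this relaxation characterizes systems that, like Sonas, have a linear skill curve and constant stakes in that range.

Those results concern a single game. The harm that motivates them is cumulative: a strategic player keeps a higher \emph{average} rating than they deserve. The impossibility theorem does not say how large this harm must be. It leaves open whether some system might miss exact indifference and yet be as safe against distant opponents as Sonas is against close ones. For the class of systems defined next, we show that none is, and we find the best possible guarantee up to a constant factor.

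\subsection{Our Model of Long-Run Attacks}

\subsubsection{Standard Rating Systems}

As in \cite{BZ23}, each player has a hidden true rating and a visible current rating. A system consists of a \emph{skill curve} $\sigma$, which gives win probabilities in terms of true ratings, and a \emph{$K$-function}, which gives the stakes of a game in terms of current ratings. We assume that \emph{both} depend only on the rating difference, and we write $Q(d)=\sigma(x,x+d)$ for the probability of beating an opponent who is stronger by $d$.

The \emph{gap} of a game is the opponent's current rating minus the player's. At gap $d$, the player gains $K(d)(1-Q(d))$ for a win and pays $K(d)Q(d)$ for a loss. These are the adjustments dictated by the fairness axiom of \cite{BZ23}, under which a game between correctly rated players has expected gain zero.

\begin{definition}[Standard Systems]
Let $Q:\rr\to[0,1]$ be weakly decreasing with $Q(d)+Q(-d)=1$, and let $K:\rr\to(0,\infty)$ be even. The system $(Q,K)$ is \textbf{$k$-standard} if
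\begin{itemize}
\item $Q(1)=1/4$ and $Q$ is $1$-Lipschitz, and
\item $k\le K(d)\le 2k$ whenever $|d|\le 1$.
\end{itemize}
\end{definition}

The first condition fixes the unit of rating and rules out very steep curves. One unit is the customary $200$ Elo points, and the integers form an infinite skill chain, so every standard system has full scale. The second condition fixes how quickly the system responds to close games; a $K$-factor of $10$ Elo points corresponds to $k=0.05$. We do not assume that $Q$ is smooth or S-shaped, and the stakes at gaps larger than $1$ are unrestricted.

\subsubsection{Inflation}

A player's \emph{error} is their current rating minus their true rating. The matchmaker allows any gap in a \emph{window} $[-W,W]$. As in the definition of opponent indifference, all opponents are correctly rated. Thus, if the player has error $X_t$ and chooses gap $d$, then
\[
X_{t+1}=\begin{cases}X_t+K(d)(1-Q(d))&\text{with probability }Q(d+X_t),\\ X_t-K(d)Q(d)&\text{otherwise.}\end{cases}
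\]
The player starts at $X_0=0$. A \emph{strategy} chooses each gap as a function of the previous outcomes. The player never loses on purpose and has no accomplices.

\begin{definition}[Inflation]
The \textbf{inflation} of a system in the window $W$ is
\[
I_W:=\sup_{\text{strategies}}\ \limsup_{T\to\infty}\ \frac1T\sum_{t=0}^{T-1}\E[X_t].
\]
\end{definition}

A player who always takes gap $0$ has $\E[X_t]=0$ by symmetry. So all of $I_W$ is due to opponent selection.

\subsection{Sonas and Elo in the Long Run}

The \emph{linear system} has $K\equiv k$ and $Q(d)=1/2-d/4$ for $|d|\le2$, with $Q$ constant on either side. It is the Sonas-like system whose linear part is as long as possible. In a narrow window, its one-game guarantee carries over to the long run almost perfectly.

\begin{theorem}\label{thm:narrow}
For $k>0$ and $0\le W<2$, the linear system has
\[
I_W\le \frac{4608\,k}{(2-W)^2}\exp\left(-\frac{(2-W)^2}{96k}\right).
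\]
\end{theorem}

The protection ends abruptly. If the window has $W\ge1$ and reaches a threshold past which the skill curve is constant, as in Sonas or thresholded Elo, then $I_W\ge1/2$ however small $k$ is. Elo without a threshold has inflation $\Omega(\min\{\sqrt{kW},1\})$ for small $k$ and large $W$. Both facts are in Corollary \ref{cor:elo}. Our main results say how much better a different system can do.

\subsection{Our Results}

Throughout the paper, let
\[
\Phi(k,W):=\min\left\{kW^2,\ \sqrt{k\ln W},\ 1\right\}.
\]

\subsubsection{Attacks and First Main Result}

\begin{theorem}[First Main Result]\label{thm:lower}
For every $\eps>0$ there are $c,k_0>0$ such that, for all $k\le k_0$ and $W\ge2+\eps$, every $k$-standard system has $I_W\ge c\cdot\Phi(k,W)$.
\end{theorem}

So the cutoff $W=2$ in Theorem \ref{thm:narrow}, which is $400$ Elo points, is the best possible. In any fixed wider window, no standard system has inflation $o(k)$. At the other extreme, if opponents are unrestricted, then every standard system concedes a constant amount of rating, and shrinking $k$ does not remove it.

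The proof finds a gap at which the outcome of a game says little about the player's skill, and shows that every choice of stakes for that gap can be exploited. If the stakes are low, the player waits for a lucky streak and then \emph{parks} at that gap, where errors are corrected slowly. If the stakes are high, the player uses the gap to \emph{pump} noise into their rating. Since $Q$ cannot stay linear past $d=2$, it bends upward somewhere, and games at the bend turn noise into profit.

All of our attacks use nonnegative gaps only. They therefore never use the evenness of $K$, and Theorem \ref{thm:lower} also holds for systems that are not zero-sum.

\subsubsection{Constructions and Second Main Result}

\begin{theorem}[Second Main Result]\label{thm:upper}
There is an absolute constant $C$ such that, for all $0<k\le1$ and $W\ge2$, some $k$-standard system has $I_W\le C\cdot\Phi(k,W)$. It agrees with the linear system at all gaps $|d|\le1$.
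\end{theorem}

The last sentence means that these systems keep the guarantee of \cite{BZ23} for close games: in the language of that paper, they are strongly $P$ opponent indifferent with $P=1/4$. As in \cite{BZ23}, the skill curve is part of the system and is assumed to describe the game correctly. Our constructions choose the curve, and it may depend on $W$.

The table summarizes the three theorems for fixed $\eps$ and small $k$, with $W^*:=(\ln(1/k)/k)^{1/4}$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Window & Least possible inflation & Achieved by\\
\hline
$W\le2-\eps$ & at most $e^{-\Omega(1/k)}$ & the linear system\\
$2+\eps\le W\le W^*$ & $\Theta(kW^2)$ & rising stakes, $K\propto1/|Q'|$\\
$W^*\le W\le e^{1/k}$ & $\Theta(\sqrt{k\ln W})$ & falling stakes, $K\propto|Q'|$\\
$W\ge e^{1/k}$ & $\Theta(1)$ & the linear system\\
\hline
\end{tabular}
\end{center}

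The two middle rows use the same skill curve and opposite $K$-functions. Rising stakes make the system opponent indifferent to first order in the player's error. Falling stakes give up on indifference: a slightly misrated player's expected gain varies across opponents by a factor of order $W^2$. In wide windows, it is nevertheless the second system that is optimal.

\subsection{Relation to Previous Work}

\paragraph{Strategic Players.}
The closest work is \cite{BZ23}, from which we take the model and the question. Saha, Choudhury, Pathak, and Bhat \cite{SCPB26} observe in simulations that selective pairing raises a player's Elo rating, in a model where outcomes do not follow the Elo curve. Hamilton, Roughan, and Kalenkova \cite{HRK24} show that limiting Elo ratings depend on the schedule when the game does not fit the Elo model. In our setting the curve is correct, and the attacker profits only from random fluctuations. Shah \cite{Shah22} bounds the ratings reachable through rigged games, and Ebtekar and Liu \cite{EL21} study attacks that involve losing on purpose. Our attacker does not control outcomes. We know of no earlier bounds on long-run inflation that are optimal over a class of rating systems.

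\paragraph{Long-Run Behavior of Elo.}
Under random pairing, Elo has been analyzed as a Markov chain by Aldous \cite{Aldous17}, Olesker-Taylor and Zanetti \cite{OZ24}, and Cortez and Tossounian \cite{CT26}. In a fixed league the stationary error is $O(\sqrt k)$ \cite{CT26}, and the ratings are known to be biased in general. Bias caused by curvature, which our pumping attack amplifies, is also familiar from stochastic gradient descent with a constant step size \cite{DDB20}. Our falling stakes resemble the score-driven updates of Hol\'y and \v{C}ern\'y \cite{HC26}, which here would take $K\propto|Q'|/(Q(1-Q))$.

\paragraph{Techniques.}
Lemma \ref{lem:potential} is the usual verification argument for average-reward decision processes \cite{Puterman94}, and Lemma \ref{lem:tail} is an exponential drift argument in the style of Hajek \cite{Hajek82}. To handle curves that are not smooth, we touch them from below with parabolas, as in the theory of viscosity solutions \cite{CIL92}. All proofs are self-contained.

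\subsection{Open Problems}

\begin{enumerate}
\item Is there an analogue of Theorem \ref{thm:lower} when the skill curve or the stakes depend on absolute ratings, as the model of \cite{BZ23} permits?
\item What is the best guarantee over a season of $T$ games? Parking can involve a long wait.
\item What happens at exactly $W=2$, and what are the right constants? Ours are not optimized, and they say little about the values of $k$ used in chess.
\end{enumerate}

\section{Preliminaries}

We write $x_+:=\max\{x,0\}$. When a gap $d$ and an error $u$ are clear from context, we abbreviate $K=K(d)$, $q=Q(d)$, and $p=Q(d+u)$. The rating change $\Delta$ is $K(1-q)$ with probability $p$ and $-Kq$ otherwise. The \emph{expected gain} is
\begin{equation}\label{eq:gain}
\gamma_d(u):=\E[\Delta]=K(p-q)=2K\sqrt q\,(\sqrt p-\sqrt q)+K(\sqrt p-\sqrt q)^2.
\end{equation}
It is weakly decreasing in $u$ and vanishes at $u=0$.

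For a \emph{potential} $h:\rr\to\rr$, let $L_dh(u):=\E[h(u+\Delta)]-h(u)$. Suppose that $h'$ is Lipschitz and $h''\ge-m$ almost everywhere between the two possible values of $u+\Delta$. Then Taylor's theorem gives
\begin{equation}\label{eq:taylor}
L_dh(u)\ge h'(u)\gamma_d(u)-\frac m2\,\E[\Delta^2].
\end{equation}

Both our attacks and our guarantees are certified by potentials.

\begin{lemma}\label{lem:potential}
Let $h,\varphi:\rr\to\rr$ and $\lambda\in\rr$.
\begin{enumerate}
\item[(a)] If $h$ is bounded above, and for every $u$ some gap $|d|\le W$ has $u+L_dh(u)\ge\lambda$, then $I_W\ge\lambda$.
\item[(b)] If $h$ is bounded below, and $\varphi(u)+L_dh(u)\le\lambda$ for all $u$ and all $|d|\le W$, then every strategy has $\limsup_T\frac1T\sum_{t<T}\E[\varphi(X_t)]\le\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each $X_t$ takes finitely many values, so all expectations exist. If $d_t$ is the gap chosen at time $t$, then
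\[
\sum_{t<T}\E[L_{d_t}h(X_t)]=\E[h(X_T)]-h(0).
\]
For (a), always play the promised gap. In both parts, sum the hypothesis over $t<T$, divide by $T$, and let $T\to\infty$.
\end{proof}

\section{Attacks on Standard Systems}

In this section we prove Theorem \ref{thm:lower}. We fix a $k$-standard system with $k\le10^{-3}$ and a window $W\ge1$. Every gap played in this section lies in $[0,W]$, and so has $q\le1/2$.

\subsection{Large Stakes}

We first dispose of systems in which a single game can move a rating very far.

\begin{lemma}\label{lem:large}
If some $d\in[0,W]$ has $Q(d)>0$ and $K(d)\ge100$, then $I_W\ge1$.
\end{lemma}
\begin{proof}
Such a gap has $d>1$, so $q\le1/4$. A win at gap $d$ is worth $A:=K(1-q)\ge75$, and a loss costs $B:=Kq\le A/3$. Let $k_1:=K(1)\le1$, so that a loss at gap $1$ costs $k_1/4$. Put $m:=\min\{k_1/4,B\}$ and $J:=1+B(B+4)/k_1$, and define
\[
h(u):=\begin{cases}
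(4u-u^2)/k_1&u\le0,\\
-J-u/B&0<u\le2,\\
-J-2/B+\min\{u-2,A\}^2/(2m)&u>2.
\end{cases}
\]
This potential is bounded above. For $|u|\le2$ we have $h(u)\le0$ and
\[
m\,h(u+A)\ge\frac{(A-4)^2}{2}-\frac14-\frac{B(B+4)}4-2\ge\frac{17}{36}A^2-\frac{13}3A\ge0.4A^2.
\]
So from any $|u|\le2$, a win at gap $d$ raises $h$ by at least $0.4A^2/m$. We now check Lemma \ref{lem:potential}(a) with $\lambda=1$.
\begin{itemize}
\item ($u<-2$) Play gap $1$. Then $p\ge Q(-1)=3/4$, so $\gamma_1(u)\ge k_1/2$. The error stays negative, and hence $L_1h(u)\ge(4-2u)/2-k_1\ge1-u$.

\item ($-2\le u\le0$) Play gap $d$. Then $p\ge q$, and a loss lowers $h$ by at most $B(B+8)/k_1\le B(B+8)/(4m)$. Using $(1-q)B=qA$ and $q/m\ge1/K$,
\[
L_dh(u)\ge\frac qm\left(0.4A^2-\frac{A(B+8)}4\right)\ge\frac{A^2}{4K}\ge\frac{3A}{16}\ge3.
\]

\item ($0<u\le2$) Play gap $d$. Either outcome raises $h$ by at least $1$. This is clear for a win, and for a loss with $u-B>0$. For a loss with $u-B\le0$, we have $h(u-B)\ge h(-B)=1-J\ge h(u)+1$.

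\item ($u>2$) Play whichever of the gaps $1,d$ has a loss costing $m$. A win does not lower $h$. A loss lowers it by at most $u-2$, since $u-m>0$ and $h$ has slope at most $(u-2)/m$ on $[u-m,u]$. \qedhere
\end{itemize}
\end{proof}

We call the system \emph{tame} if it has no gap of this kind. In a tame system, a loss at any gap in $[0,W]$ costs at most $100$.

\subsection{The Parking Attack}

This attack uses one gap to \emph{recover} when the player is underrated, one to \emph{climb} by luck when their rating is about right, and one to \emph{park} when they are overrated.

\begin{lemma}\label{lem:park}
Suppose the system is tame. Let $0<s\le1/2$, $0<b\le1$, $\rho,v>0$, and $\theta\ge0$. Suppose that gaps $d_r,d_c,d_p\in[0,W]$ satisfy:
\begin{enumerate}
\item[(R)] $\rho/s\le K(d_r)\le100$, and $Q(d_r-t)-Q(d_r)\ge st$ for all $t\in[0,1]$;
\item[(C)] $K(d_c)\le b$, $\ \gamma_{d_c}(b)\ge-2kb$, and $K(d_c)^2\,Q(d_c+b)\ge v$;
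\item[(P)] $\gamma_{d_p}(u)\ge-\theta u$ for all $u\ge0$.
\end{enumerate}
Then $I_W\ge b/2$, provided that
\begin{equation}\label{eq:parkcond}
\theta\exp\left(\frac{32(2k+\rho)b^2}{v}\right)\le\frac{s\rho}{400}.
\end{equation}
\end{lemma}
\begin{proof}
Let $a:=8(2k+\rho)b/v$, $\delta:=s/100$, and $M:=2/(\delta\rho)$. Then (\ref{eq:parkcond}) says that $Me^{4ab}\theta\le1/2$. Let $\bar u$ be the point of $[-2b,2b]$ nearest to $u$, and choose $h$ with
\[
h'(u)=M\left(e^{a(\bar u+2b)}+\delta\,(-u-101)_+\right).
\]
Thus $h'\ge M$ and $h''\ge-M\delta$, and $h$ is convex on $[-101,\infty)$. We show that for every $u$, one of the three gaps has $u+L_dh(u)\ge b/2$.
\begin{itemize}
\item ($u<-1$) Play $d_r$. Its expected gain is at least $sK$, and so
\begin{align*}
L_{d_r}h(u)&\ge MsK\left(1+\delta(|u|-101)_+\right)-M\delta K^2/2 \tag*{by (\ref{eq:taylor})}\\
&\ge\tfrac12M\rho\left(1+\delta(|u|-101)_+\right) \tag*{$\delta K\le s$ and $sK\ge\rho$}\\
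&=1/\delta+(|u|-101)_+\ \ge\ |u|+1. \tag*{$\delta\le1/200$}
\end{align*}

\item ($-1\le u\le-b$) Play $d_r$. Both outcomes lie where $h$ is convex, so $L_{d_r}h(u)\ge M\rho|u|\ge2|u|$.

\item ($|u|\le b$) Play $d_c$. Both outcomes lie in $[-2b,2b]$, where $h'$ is exponential. Therefore
\begin{align*}
L_{d_c}h(u)&=h'(u)\,\E[e^{a\Delta}-1]/a\\
&\ge h'(u)\left(\gamma_{d_c}(u)+\tfrac a2\,pK^2(1-q)^2\right) \tag*{$e^x\ge1+x+(x_+)^2/2$}\\
&\ge h'(u)\left(-2kb+av/8\right) \tag*{(C), monotonicity}\\
&=h'(u)\rho b\ \ge\ 2b.
\end{align*}

\item ($u\ge b$) Play $d_p$. By tameness both outcomes lie where $h$ is convex, so $L_{d_p}h(u)\ge-Me^{4ab}\theta u\ge-u/2$.
\end{itemize}

It remains to make the potential bounded above. Replace $h(u)$ by $h(\min\{u,U\})$ for a large $U$, and let $K^*$ be the largest of the three stakes. Nothing changes for $u\le U-K^*$. For $u>U-K^*$, one game changes the new potential by at most $Me^{4ab}K^*$, so the required inequality holds there as well once $U$ is large enough. Lemma \ref{lem:potential}(a) completes the proof.
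\end{proof}

Close games can always be used for recovering and climbing.

\begin{lemma}\label{lem:close}
Some gap in $[0,1]$ satisfies (R) with $s=1/8$ and $\rho=k/8$. The gap $0$ satisfies (P) with $\theta=2k$, and it satisfies (C) with $v=k^2/4$ whenever $2k\le b\le1$.
\end{lemma}
\begin{proof}
The function $Q(d)+d/8$ equals $3/8$ at $d=1$ and is at least $3/8$ on $[-1,0]$. So its minimum over $[-1,1]$ is attained at some $d_r\in[0,1]$. Comparing $d_r$ with $d_r-t$ gives (R). The claims about gap $0$ follow from $k\le K(0)\le2k$, the Lipschitz condition, and $Q(b)\ge Q(1)=1/4$.
\end{proof}

\begin{lemma}\label{lem:slow}
If some gap in $[0,W]$ satisfies (P) with $\theta\le10^{-9}k$, then
\[
I_W\ge\frac12\min\left\{1,\ \sqrt{\frac{k\ln(k/\theta)}{544}}\right\},
\]
where the minimum is read as $1$ if $\theta=0$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:large} we may assume tameness. Let $b$ be the displayed minimum. Since $k\le10^{-3}$, we have $b\ge2k$. With $s,\rho,v$ as in Lemma \ref{lem:close}, condition (\ref{eq:parkcond}) reads $\theta e^{272b^2/k}\le k/25600$. It holds because the left side is at most $\sqrt{\theta k}\le10^{-4.5}k$.
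\end{proof}

\begin{corollary}\label{cor:elo}
Let $k\le10^{-3}$. If $W\ge1$ and the skill curve of a $k$-standard system is constant on $[W,\infty)$, then $I_W\ge1/2$. If $W\ge20$, then the Elo system $Q(d)=1/(1+3^d)$, $K\equiv k$ has $I_W=\Omega(\min\{\sqrt{kW},1\})$.
\end{corollary}
\begin{proof}
Apply Lemma \ref{lem:slow} to the gap $W$, with $\theta=0$ in the first case and $\theta=k\,3^{-W}\ln3$ in the second.
\end{proof}

\subsection{The Pumping Attack}

Our second attack needs an uninformative gap and a gap at which the skill curve bends upward.

\begin{definition}[Flat Gaps]
For $\eta>0$, a gap $d\in[0,W]$ with $Q(d)>0$ is \textbf{$\eta$-flat} if there is $\eta'\in[0,\eta]$ such that
\begin{align}
\sqrt{Q(d+u)}&\ge\sqrt{Q(d)}-\eta'u-\eta u^2&&\text{for all }u\in\rr,\label{eq:flat1}\\
\sqrt{Q(d+u)}&\ge\sqrt{Q(d)}-2\eta u&&\text{for all }u\ge0.\label{eq:flat2}
\end{align}
Its \textbf{rate} is $\theta:=4\eta K(d)\sqrt{Q(d)}$.
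\end{definition}

By (\ref{eq:gain}) and (\ref{eq:flat2}), a flat gap satisfies (P) with $\theta$ equal to its rate.

\begin{lemma}\label{lem:flat}
Suppose $Q(W)>0$. Let $a\ge0$ and $\ell\ge1$ satisfy $a+\ell\le W$, and let $\eta\ge2\sqrt{Q(a)}/\ell$. Then $[a,a+\ell]$ contains an $\eta$-flat gap.
\end{lemma}
\begin{proof}
Let $z:=\sqrt{Q(a)}>0$. The function $\sqrt{Q(d)}+z(d-a)^2/\ell^2$ equals $z$ at $d=a$ and exceeds $z$ outside $[a,a+\ell]$. So it has a global minimizer $d\in[a,a+\ell]$. Comparing $d$ with $d+u$ gives
\[
\sqrt{Q(d+u)}\ge\sqrt{Q(d)}-\frac{2z(d-a)}{\ell^2}\,u-\frac{z}{\ell^2}\,u^2.
\]
This implies (\ref{eq:flat1}), and it implies (\ref{eq:flat2}) for $u\le\ell$. For $u\ge\ell$, the right side of (\ref{eq:flat2}) is negative.
\end{proof}

\begin{definition}[Bends]
For $R,\kappa>0$, a gap $d\in[0,W]$ is an \textbf{$(R,\kappa)$-bend} if there is a number $s_0$ such that
\[
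Q(d+Rz)\ge Q(d)-s_0z+\kappa z^2\qquad\text{for all }|z|\le1.
\]
\end{definition}

Taking $z=\pm1$ shows that $\kappa\le s_0\le1-\kappa$, and in particular $\kappa\le1/2$. The next lemma is the source of the cutoff $W=2$.

\begin{lemma}\label{lem:bend}
Let $0<\eps\le1$, $r:=\eps/4$, and $\kappa:=\eps^3/3200$. If $\Lambda\ge1$ and $W\ge(2+\eps)\Lambda$, then there is a $(\Lambda r,\kappa)$-bend.
\end{lemma}
\begin{proof}
Let $a:=1/(4+2\eps)$ and $\delta:=\eps/200$. Consider $\psi(t):=Q(\Lambda t)+at-\delta t^2$ on $[-r,\,2+\eps+r]$. Since $Q(\Lambda)\le1/4$, we have $\psi(1)\le1/4+a-\delta$. Near the two ends of the interval, $\psi$ is larger:
\begin{align*}
t\le0:\qquad&\psi(t)\ge\tfrac12-ar-\delta>\psi(1), \tag*{$a(1+r)<1/4$}\\
t\ge2+\eps:\qquad&\psi(t)\ge a(2+\eps)-16\delta=\tfrac14+a+\tfrac{a\eps}2-16\delta>\psi(1). \tag*{$a\ge1/6$}
\end{align*}
So $\psi$ is minimized at some $t^*\in(0,2+\eps)$. For $|z|\le1$, the inequality $\psi(t^*+rz)\ge\psi(t^*)$ says that
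\[
Q(\Lambda t^*+\Lambda rz)\ge Q(\Lambda t^*)-(a-2\delta t^*)rz+\delta r^2z^2.
\]
Since $\delta r^2=\kappa$, the gap $\Lambda t^*$ is the desired bend.
\end{proof}

Parking is profitable when a flat gap has a low rate. The following attack is profitable when it has a high rate.

\begin{lemma}\label{lem:pump}
Let $d_1$ be an $(R,\kappa)$-bend, and let $d_2$ be $\eta$-flat with rate $\theta$. If $K(d_1),K(d_2)\le\kappa R/1000$, then
\[
I_W\ge c_{R,\kappa}\cdot\min\{1,\ \theta/\eta^2\},
\]
where $c_{R,\kappa}>0$ depends only on $R$ and $\kappa$.
\end{lemma}
\begin{proof}
Besides the bound on the stakes, we will use only the monotonicity of $Q$, the bend inequality, inequality (\ref{eq:flat1}), and $Q(d_2)\le1/2$. Dividing all ratings and stakes by $R$ preserves these facts, with $R$ replaced by $1$ and $\eta$ by $\eta\max\{R,R^2\}$, and it divides the inflation by $R$. So we may assume $R=1$.

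\paragraph{Mixing the two gaps.}
Write $K_i:=K(d_i)$, $q:=Q(d_2)$, and $p:=Q(d_2+u)$, and let $\Delta_i$ be the rating change at gap $d_i$. Set
\[
c:=\frac\kappa{1000},\qquad \mu:=\frac{K_2\sqrt q}{\eta}=\frac{\theta}{4\eta^2},\qquad \lambda:=c\min\{1,\mu\},\qquad \tau:=\frac\lambda\mu\le c.
\]
We give the gaps weights $w_1:=1/K_1$ and $w_2:=\tau/(2\eta K_2\sqrt q)$, so that $2w_2K_2^2q=\lambda$. Define three functions of $u$:
\[
D:=w_1\gamma_{d_1}+w_2\gamma_{d_2},\qquad V:=w_1\E[\Delta_1^2]+w_2\E[\Delta_2^2],\qquad N:=w_2K_2(\sqrt p-\sqrt q)^2.
\]
Let $S:=s_0+\tau\eta'/\eta$, which lies in $[\kappa,1]$. By the bend inequality, (\ref{eq:gain}), and (\ref{eq:flat1}),
\begin{equation}\label{eq:D}
D\ge-Su+\tfrac34\kappa u^2+N\qquad\text{for }|u|\le1.
\end{equation}
Next, $\E[\Delta_1^2]\le K_1^2$ and $K_2^2p/4\le\E[\Delta_2^2]\le K_2^2(p+q)=2K_2^2q+K_2\gamma_{d_2}$. The two expected gains never have opposite signs, so $w_2\gamma_{d_2}\le D_+$. Hence
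\begin{equation}\label{eq:V}
w_2K_2^2\,p/4\ \le\ V\ \le\ 2c+cD_+\qquad\text{for all }u.
\end{equation}

\paragraph{The potential.}
Let $\beta:=\kappa/8\le1/16$. Choose $H$ so that $H'$ is continuous, is linear on each of $[-1,-1/2]$ and $[1/2,1]$, and satisfies
\[
H'(u)=2|u|\ \text{ for }u\le-1,\qquad H'(u)=1+\beta u\ \text{ for }|u|\le1/2,\qquad H'(u)=0\ \text{ for }u\ge1.
\]
Then $H$ is bounded above and $|H''|\le3$. We first bound $Y:=Su+H'D$.

For $|u|\le1$, the quantities $D$ and $H'-(1+\beta u)$ are both nonnegative when $u\le0$ and both nonpositive when $u\ge0$. So by (\ref{eq:D}),
\begin{equation}\label{eq:Y}
Y\ge Su+(1+\beta u)D\ge\left(\tfrac34\kappa(1-\beta)-\beta\right)u^2+(1-\beta)N\ge\tfrac12\kappa u^2+\tfrac12N.
\end{equation}
For $u\ge1$, we have $Y=Su\ge\kappa$. For $u\le-1$, we have $D(u)\ge D(-1)\ge S$, and so $Y\ge|u|D\ge D\ge\kappa$.

Thus $Y\ge\kappa/32$ whenever $|u|\ge1/4$. We also have $D_+\le2(Y+1)$ for all $u$. The only case not covered above is $-1\le u\le0$, where $H'\ge1/2$ and $H'D=Y-Su\le Y+1$.

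\paragraph{The profit.}
Let $Z:=Su+w_1L_{d_1}H+w_2L_{d_2}H$. If $|u|\ge1/4$, then (\ref{eq:taylor}) and (\ref{eq:V}) give
\[
Z\ge Y-\tfrac32V\ge(1-3c)Y-6c\ge\kappa/128.
\]
If $|u|\le1/4$, then all outcomes lie in $[-1/2,1/2]$, where $H$ is quadratic. So
\begin{align*}
Z&=Y+\tfrac\beta2V\\
&\ge\tfrac12N+\tfrac\beta8w_2K_2^2\,p \tag*{by (\ref{eq:V}) and (\ref{eq:Y})}\\
&\ge\tfrac\beta8w_2K_2^2\left((\sqrt p-\sqrt q)^2+p\right) \tag*{$\beta K_2\le4$}\\
&\ge\tfrac\beta{16}w_2K_2^2\,q=\kappa\lambda/256. \tag*{$x^2+y^2\ge(x+y)^2/2$}
\end{align*}
Hence $Z\ge\kappa\lambda/256$ everywhere. Finally, put $h:=(w_1+w_2)H/S$. The weighted average of $u+L_{d_1}h(u)$ and $u+L_{d_2}h(u)$ is $Z/S\ge Z$, so one of the two is at least $\kappa\lambda/256$. Lemma \ref{lem:potential}(a) gives $I_W\ge\kappa\lambda/256$.
\end{proof}

\subsection{Combining the Attacks}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
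We may assume $\eps\le1$. All hidden constants depend only on $\eps$, and $k$ is small enough in terms of $\eps$. By Corollary \ref{cor:elo} we may assume $Q(W)>0$. By Lemma \ref{lem:large} we may then assume that all stakes on $[0,W]$ are below $100$. Take $r,\kappa$ from Lemma \ref{lem:bend}, and let $\Lambda:=10^5/(\kappa r)$.

\paragraph{Windows with $W\le3\Lambda$.}
Here it suffices to show $I_W=\Omega(k)$. By Lemma \ref{lem:bend} there is an $(r,\kappa)$-bend $d_1$. By Lemma \ref{lem:flat} there is a $2$-flat gap $d_2\in[0,1]$. Its stake is at most $2k\le\kappa r/1000$ and its rate is at least $4k$. If also $K(d_1)\le\kappa r/1000$, then Lemma \ref{lem:pump} gives $I_W=\Omega(k)$.

Otherwise, we use $d_1$ to recover. For $t\in[0,1]$, the bend inequality and monotonicity give
\[
Q(d_1-t)-Q(d_1)\ge\kappa\min\{t/r,1\}\ge\kappa t.
\]
Since $K(d_1)>\kappa r/1000$ and $k$ is small, $d_1$ satisfies (R) with $s=\kappa$ and $\rho=2400k/\kappa$. Let $v:=k^2/4$ and $b:=\sqrt{v/(32(2k+\rho))}=\Theta(\sqrt k)$. By Lemma \ref{lem:close}, gap $0$ satisfies (C), and it satisfies (P) with $\theta=2k$. Condition (\ref{eq:parkcond}) reads $2ek\le6k$, so Lemma \ref{lem:park} gives $I_W=\Omega(\sqrt k)$.

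\paragraph{Windows with $W>3\Lambda$.}
Now there is a $(\Lambda r,\kappa)$-bend, and $\kappa\Lambda r/1000=100$. So the hypothesis on stakes in Lemma \ref{lem:pump} is automatic. For every $\eta$-flat gap of rate $\theta$, Lemmas \ref{lem:pump} and \ref{lem:slow} give
\begin{align}
I_W&=\Omega\left(\min\{1,\ \theta/\eta^2\}\right),\label{eq:A}\\
I_W&=\Omega\left(\min\{1,\ \sqrt{k\ln(k/\theta)}\}\right)\qquad\text{if }\theta\le10^{-9}k.\label{eq:B}
\end{align}

By Lemma \ref{lem:flat}, there is a $(4/W)$-flat gap $d\in[0,W/2]$. Let $\theta$ be its rate. If $\theta\ge10^{-9}k$, then (\ref{eq:A}) gives $\Omega(\min\{1,kW^2\})$ and we are done. Otherwise (\ref{eq:B}) applies. It finishes the proof if $\theta\le kW^{-1/4}$. It also does so if $W\le k^{-1/4}$, since then $kW^2\le\sqrt k$. We are left with
\[
W>k^{-1/4}\qquad\text{and}\qquad kW^{-1/4}<\theta<10^{-9}k.
\]
In particular $W\ge10^9$, since $k$ is small. There are three cases.
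\begin{itemize}
\item ($W\ge k^{-1/3}$) We have $\theta W^2\ge kW^{7/4}\ge\sqrt k\,W^{1/4}=\Omega(\sqrt{k\ln W})$, so (\ref{eq:A}) suffices.

\item ($Q(W/2)\le1/W$) Lemma \ref{lem:flat} gives a $(4W^{-3/2})$-flat gap in $[W/2,W]$. If its rate is at least $k/W$, then (\ref{eq:A}) gives $\Omega(\min\{1,kW^2\})$. If not, then (\ref{eq:B}) gives $\Omega(\min\{1,\sqrt{k\ln W}\})$.

\item ($W<k^{-1/3}$ and $Q(W/2)>1/W$) We use $d$ both to climb and to park, and we recover as in Lemma \ref{lem:close}. Write $K=K(d)$ and $q=Q(d)>1/W$, so that $K\sqrt q=\theta W/16$. Let
\[
v:=\frac{K^2q}4,\qquad b:=K\sqrt{\frac q{272k}}=\frac{\theta W}{16\sqrt{272k}}.
\]
Then $b\le\sqrt k\,W\le1$. We check (C). First, $K\le b$ because $q>k^{1/3}\ge272k$. Second, $\gamma_d(b)\ge-\theta b\ge-2kb$. Third, (\ref{eq:flat2}) gives $\sqrt{Q(d+b)}\ge\sqrt q-8/W\ge\sqrt q/2$. Condition (\ref{eq:parkcond}) reads $e\theta\le k/25600$, which holds. So Lemma \ref{lem:park} gives $I_W\ge b/2=\Omega(\sqrt k\,W^{3/4})$, and this is $\Omega(\sqrt{k\ln W})$. \qedhere
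\end{itemize}
\end{proof}

\section{Systems with Optimal Inflation}

In this section we prove Theorems \ref{thm:upper} and \ref{thm:narrow}.

\subsection{The Skill Curve}

Fix $W\ge2$. We want a curve that is linear for close games, has slope of order at least $1/W$ throughout the window, and never changes slope suddenly. Define
\[
f(d):=\max\left\{\frac14e^{-2(|d|-1)_+},\ \frac1{16W}\right\}\ \text{ for }|d|\le2W,\qquad f(d):=0\ \text{ otherwise},
\]
and let $Q(d):=\frac12-\int_0^df$. Since $\int_0^\infty f\le\frac14+\frac18+\frac18$, this is a valid skill curve. For $|d|\le W$, the two $K$-functions are
\[
K(d)=\frac{k}{4f(d)}\quad\text{(rising stakes)},\qquad\qquad K(d)=4kf(d)\quad\text{(falling stakes)},
\]
and we set $K(d)=K(W)$ outside the window. We have $f\le1/4$, with equality on $[-1,1]$. So both systems are $k$-standard and agree with the linear system on $[-1,1]$.

For $|d|\le W$, the expected gain is
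\[
\gamma_d(u)=-K(d)f(d)\,G_d(u),\qquad\text{where }G_d(u):=\int_0^u\frac{f(d+t)}{f(d)}\,dt.
\]

\begin{lemma}\label{lem:G}
Let $|d|\le W$. Then $G_d(u)\ge\min\{u,1\}/3$ for $u\ge0$, and $u\le(1+3u)G_d(u)$ for all $u$.
\end{lemma}
\begin{proof}
The function $\ln f$ is $2$-Lipschitz on $[-2W,2W]$. So for $|t|\le1$, the integrand lies between $e^{-2|t|}$ and $e^{2|t|}$. For $0\le u\le1$, this gives $G_d(u)\ge(1-e^{-2u})/2\ge u/(1+2u)$. For $u\ge1$, we get $G_d(u)\ge G_d(1)\ge1/3$. Both claims follow for $u\ge0$.

For $u\le-1/3$, the product $(1+3u)G_d(u)$ is nonnegative. For $u=-t$ with $0<t<1/3$, we have $|G_d(u)|\le(e^{2t}-1)/2\le t/(1-2t)$, and so $(1-3t)|G_d(u)|\le t$.
\end{proof}

\subsection{Rising and Falling Stakes}

\begin{lemma}\label{lem:rising}
The system with rising stakes has $I_W\le96kW^2$.
\end{lemma}
\begin{proof}
Here $\gamma_d=-kG_d/4$ and $K(d)\le4kW$. The potential $h(u):=(4u+6u^2)/k$ is bounded below, and
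\[
u+L_dh(u)=u-(1+3u)G_d(u)+\frac6k\,\E[\Delta^2]\le96kW^2
\]
by Lemma \ref{lem:G}. Now apply Lemma \ref{lem:potential}(b).
\end{proof}

For falling stakes we use a tail bound. It applies whenever each game pulls an overrated player down in proportion to the square of its stake.

\begin{lemma}\label{lem:tail}
Consider any system and any window $W\ge0$. Let $0<b\le1$ and $m>0$. Suppose that every $|d|\le W$ has $m\le K(d)\le k$ and $\gamma_d(b)\le-bK(d)^2/(12k)$. Then every strategy has
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E[(X_t-2b)_+]\le\frac{1152\,k^3}{b^2m^2}\exp\left(-\frac{b^2}{24k}\right).
\]
\end{lemma}
\begin{proof}
Let $a:=b/(24k)$ and $h(u):=e^{a(u-2b)}/(a^3m^2)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have
\[
L_dh(u)\le h(u)\left(a\gamma_d(u)+a^2K^2\right).
\]
If $u\ge b$, then $\gamma_d(u)\le-2aK^2$, and so
\[
L_dh(u)\le-a^2m^2h(u)=-e^{a(u-2b)}/a\le-(u-2b)_+.
\]
If $u<b$, then $(u-2b)_+=0$ and $L_dh(u)\le2ak\,h(b)$, which is the claimed bound. Now apply Lemma \ref{lem:potential}(b) with $\varphi(u)=(u-2b)_+$.
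\end{proof}

\begin{lemma}\label{lem:falling}
If $W\ge k^{-1/4}$ and $96k\ln W\le1$, then the system with falling stakes has $I_W=O(\sqrt{k\ln W})$.
\end{lemma}
\begin{proof}
Let $b:=\sqrt{96k\ln W}$ and $m:=k/(4W)$. For $|d|\le W$ we have $m\le K(d)\le k$, and Lemma \ref{lem:G} gives
\[
\gamma_d(b)\le-K(d)f(d)\,b/3=-bK(d)^2/(12k).
\]
So by Lemma \ref{lem:tail}, $I_W\le2b+192/(W^2\ln W)$. The second term is $O(\sqrt k)$.
\end{proof}

\subsection{The Linear System}

\begin{lemma}\label{lem:linear}
The linear system has $I_W\le4+k$ for every $W$.
\end{lemma}
\begin{proof}
A win at gap $d$ earns points only if $d>-2$, and a player with error $u$ can win only if $d+u<2$. So the error can increase only when $u<4$, and it increases by at most $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We take the best of our three systems. Lemmas \ref{lem:rising} and \ref{lem:linear} give the bounds $O(kW^2)$ and $O(1)$. It remains to achieve $O(\sqrt{k\ln W})$. If $W<k^{-1/4}$, then $kW^2<\sqrt k$ and Lemma \ref{lem:rising} does so. If $96k\ln W>1$, then Lemma \ref{lem:linear} does so. In all other cases, Lemma \ref{lem:falling} applies.
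\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:narrow}]
Let $b:=(2-W)/2$ and $|d|\le W$. For $|u|\le2b$, both $d$ and $d+u$ lie in the linear part of the curve, so $\gamma_d(u)=-ku/4$. For $u>2b$, monotonicity gives $\gamma_d(u)\le-2bk/4$. For $u<-2b$, we have $\gamma_d(u)\le k|u|/4$. In all cases,
\[
u+\frac4k\,\gamma_d(u)\le(u-2b)_+.
\]
Summing along any strategy, we get
\[
\sum_{t<T}\E[X_t]\le\sum_{t<T}\E[(X_t-2b)_+]-\frac4k\,\E[X_T].
\]
Since $u\gamma_d(u)\le0$, each game increases $\E[X_t^2]$ by at most $k^2$. Hence $|\E[X_T]|\le k\sqrt T$, and the last term vanishes after we divide by $T$ and let $T\to\infty$. Lemma \ref{lem:tail} with $m=k$ now gives $I_W\le1152\,k\,b^{-2}e^{-b^2/(24k)}$, which is the stated bound.
\end{proof}

\end{document}
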